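# A Nearly Optimal Discretization and an Approximation Scheme for Repeated Graphical Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Soni, Singh and Wellman compute approximate Nash equilibria of repeated graphical games on a grid of mixed strategies of mesh $\epsilon/(2d^kk\log k)$, where $d$ bounds the number of actions and $k$ the size of a neighborhood. We show that a mesh of order $\max\{\epsilon/\sqrt d,\epsilon^2\}/\log d$ suffices on every graph, and that this is optimal up to a factor $O(\log d)$. For fixed $d$ our algorithm, CycleProp, is a polynomial-time approximation scheme on all graphs that exclude a fixed minor. The stationary profiles sought by the earlier algorithm turn out to be PPAD-hard to find even on graphs where CycleProp takes nearly linear time.

**Keywords:** graphical games, repeated games, constraint satisfaction, discretization

## 1. INTRODUCTION

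In a graphical game, as defined by Kearns et al. [21], the players are the nodes of a graph, and a player's payoff depends only on the actions in its neighborhood. When such a game is repeated, threats are local too, since a player can be punished by its neighbors alone. The global problem that remains is to find a course of play that every player prefers to being punished.

Littman and Stone [22] turned the folk theorem into a polynomial-time algorithm for two players. Soni, Singh and Wellman [27] took up repeated games on *arbitrary graphs*. Their algorithm PureProp-R restricts probabilities to multiples of a parameter $\tau$ and solves a constraint satisfaction problem (CSP) by backtracking. Their Theorem 11 states that, with $1/\tau=2d^kk\log k/\epsilon$, the profile it returns can be established as an $\epsilon$-Nash equilibrium ($\epsilon$-NE). The search can take time exponential in the number $n$ of players.

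Later results on one-shot games also apply, because a stage equilibrium can be repeated. Ortiz [26] showed that $1/\tau=O(dk/\epsilon)$ suffices, and Babichenko et al. [7] obtained $1/\tau=O(\log(nd/\epsilon)/\epsilon^2)$. Daskalakis and Papadimitriou [14] gave an approximation scheme for bounded $d$ and $k$ and logarithmic treewidth. For repeated games themselves, Borgs et al. [12] proved PPAD-hardness with three players, many actions and inverse-polynomial $\epsilon$. Halpern et al. [19] gave an efficient algorithm for graphs of constant degree, assuming public-key encryption and computationally bounded deviators.

In this paper, we (1) reduce the discretization of [27, Theorem 11] on every graph to
$$1/\tau=O\big(\log d\cdot\min\{\sqrt d/\epsilon,\ 1/\epsilon^2\}\big),$$
which involves neither $k$ nor $n$, (2) prove this optimal up to the factor $\log d$, (3) compute an $\epsilon$-NE in polynomial time, for fixed $d$ and $\epsilon$, on planar and all other minor-free graphs of arbitrary degree, and (4) show that stationary profiles are hard to compute and that, given the PCP conjecture for PPAD, so are short-horizon equilibria on general graphs.

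PureProp-R repeats one mixed profile, whereas our equilibria run through a short cycle of pure profiles. Mixing is then needed only for punishment. We discretize the punishments with a new rounding lemma whose error is linear in $\tau$ however many players punish. Deviations are unrestricted throughout.

We first describe the games and the algorithm, then analyze the discretization, and end with the lower bounds.

## 2. REPEATED GRAPHICAL GAMES

### 2.1 The stage game

There are $n\ge2$ players, each with between $2$ and $d$ actions, on an undirected graph $G$. The neighborhood $\mathcal N^i$ includes $i$, and $k$ is the size of the largest neighborhood. The payoff $u_i\in[0,1]$ is a rational table indexed by the actions of $\mathcal N^i$. In a mixed profile the players randomize independently. A mixed strategy is *$\tau$-discretized* if its probabilities are multiples of $\tau$.

For a mixed profile $\alpha$ of the neighbors of $i$, let $V_i(\alpha)=\max_{a_i}u_i(a_i,\alpha)$. The *minmax payoff* of $i$ is $\nu_i=\min_\alpha V_i(\alpha)$. Because the neighbors cannot correlate, $\nu_i$ may exceed what any one mixed strategy guarantees to $i$. A mixed profile $\sigma$ is *$\epsilon$-enforceable* if $u_i(\sigma)\ge\nu_i-\epsilon$ for all $i$.

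### 2.2 The repeated game

All realized actions are observed, and a strategy assigns a mixed action to each history. Let $U_i^T$ be the expected average payoff of $i$ over the first $T$ rounds. A strategy profile $\pi$ is an *$\epsilon$-NE* under the average payoff criterion if every $U_i^T(\pi)$ converges and
$$\limsup_T U_i^T(\pi_i',\pi_{-i})\le\lim_T U_i^T(\pi)+\epsilon\qquad\text{for all } i,\ \pi_i'.$$
It has *horizon* $T_0$ if, after every history and for every $T\ge T_0$, no player can raise its expected average payoff over the next $T$ rounds by more than $\epsilon$. This is a uniform version of subgame perfection.

A player who best responds in each round to the others' current mixed actions expects at least $\nu_i$ per round. So a mixed profile that is played in every round of an $\epsilon$-NE must be $\epsilon$-enforceable.

## 3. CYCLEPROP

Fix a rational $\epsilon\in(0,1]$ and put $\delta=\epsilon/6$. A *cover of width $w$* is a list of sets of players $X_1,\dots,X_r$ such that each player lies in at most $\delta r$ of them. It comes with a tree decomposition of each $G-X_j$ that has width at most $w$ and $O(n)$ bags. Such lists underlie Baker's shifting method [9] and Dvořák's fractional fragility [18]. Every graph has the trivial cover $X_1=\emptyset$, $w=n-1$.

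### 3.1 The weighted game-CSP

Let $\lambda$ be a probability vector over the players. Let $X$ be a set of players, each frozen at an arbitrary action. The weighted game-CSP has a variable for each $i\notin X$, ranging over the pure profiles of $\mathcal N^i$ that respect the frozen actions.

- **Binary constraints.** As in [27], adjacent variables must agree on the players they share. Solutions therefore correspond to pure profiles of the game.
- **Scores.** There are no unary constraints. A solution $a$ has score $\sum_{i\notin X}\lambda_iu_i(a)$.

**Lemma 1** *A solution $a$ of maximum score satisfies $\sum_i\lambda_i(u_i(a)-\nu_i)\ge-\lambda(X)$.*

**Proof** The game among the unfrozen players has a mixed Nash equilibrium $\sigma$. For $i\notin X$ we have $u_i(\sigma)=V_i(\sigma_{-i})\ge\nu_i$. A profile drawn from $\sigma$ thus has expected score at least $\sum_{i\notin X}\lambda_i\nu_i$, and the score of $a$ is no smaller. Each $i\in X$ contributes at least $-\lambda_i$. □

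To maximize the score, replace each player in each bag of the decomposition of $G-X$ by its neighborhood in $G-X$, as in [13]. This gives a tree decomposition in which each such neighborhood lies in some bag. Standard dynamic programming then applies, with tables of size at most $d^{\min\{n,k(w+1)\}}$.

### 3.2 Solving the repeated game

CycleProp takes $\epsilon$, a parameter $\tau=1/K$ and a cover. Put $P=\lceil\delta^{-2}\ln n\rceil$ and $Q=\lceil P/\delta\rceil$. There are three phases.

1. **Attack profiles.** For each $i$, enumerate the $\tau$-discretized profiles of its neighbors. Keep one, $\alpha^i$, that minimizes $V_i$, and put $\nu_i'=V_i(\alpha^i)$.

2. **Cycle.** Start with weights $W_i=1$. For $t=1,\dots,P$, let $\lambda$ be the normalized weights, and freeze a set $X$ of the cover with least $\lambda(X)$. Compute a solution $a^t$ of maximum score. Multiply each $W_i$ by $1-\delta(u_i(a^t)-\nu'_i)$.

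3. **Strategies.** The players make repeated passes through $a^1,\dots,a^P$. If anyone deviates during a pass, let $i$ be the deviator of least index. After that pass the neighbors of $i$ play $\alpha^i$ for $Q$ rounds, while everyone else plays a fixed action. Deviations in these rounds are ignored, and then the passes resume.

The second phase is the multiplicative weights method [5]. The third uses finite punishments in the manner of [6, 22]. Write $\bar u_i=\frac1P\sum_tu_i(a^t)$.

**Lemma 2** *If $\nu_i'\le\nu_i+\delta$ for all $i$, then $\bar u_i\ge\nu_i'-4\delta$ for all $i$.*

**Proof** Averaging over the cover gives $\lambda(X)\le\delta$. By Lemma 1, $\sum_i\lambda_i(u_i(a^t)-\nu_i')\ge-2\delta$ at every step. So the final weights sum to at most $ne^{2\delta^2P}\le e^{3\delta^2P}$. Since $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, the final $W_i$ is at least $\exp(-\delta P(\bar u_i-\nu_i')-\delta^2P)$. Comparing the two bounds gives the claim. □

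**Lemma 3** *If $\bar u_i\ge\nu_i'-4\delta$ for all $i$, then the strategies form an $\epsilon$-NE with horizon $\lceil4(P+Q)/\delta\rceil$.*

**Proof** Call a pass, together with the punishment that follows it if there is one, a *segment*. Fix a history, and suppose that all players other than $i$ conform afterwards. The next $T$ rounds consist of complete segments and at most $2(P+Q)$ other rounds. In the complete segments only $i$ can be punished.

Replace the payoff of $i$ by $\nu'_i$ in every round in which $i$ is punished. Whether a round is of this kind is determined by the past, so the expected total does not decrease. A complete segment without a deviation now averages $\bar u_i$. One with a deviation averages at most
$$\frac{P+Q\nu_i'}{P+Q}\le\delta+\nu_i'\le\bar u_i+5\delta.$$
So $i$ expects at most $T(\bar u_i+5\delta)+2(P+Q)$ in total, while conforming yields at least $T\bar u_i-2(P+Q)$. The gain per round is at most $6\delta=\epsilon$ once $T\ge4(P+Q)/\delta$. Conforming averages converge to $\bar u_i$. □

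## 4. DISCRETIZING THE ATTACK PROFILES

It remains to choose $\tau$ so that $\nu_i'\le\nu_i+\delta$. We must round a product distribution while nearly preserving $d$ expected payoffs. Rounding the players one at a time costs a factor $k$, and independent sampling gives an error of order $\sqrt\tau$. We instead round with random signs that are steered to cancel the first-order error. The main step is to show that the steering barely affects the terms of higher order.

### 4.1 A balancing walk

Let $c_1,\dots,c_M\in\mathbb R^d$ satisfy $\|c_t\|^2\le d/K^2$. Put $\beta=64\ln d$ and $\omega=\beta d/K^2$, and define
$$B_t=\omega I+\sum_{l\ge t}c_lc_l^\top,\qquad v_t=B_{t+1}^{-1}c_t,\qquad \ell_t=c_t^\top B_t^{-1}c_t .$$
Start from $\theta_0=0$. At step $t$ let $q_t=-c_t^\top\theta_{t-1}$, and let $p_t$ be the point of $[-1,1]$ nearest to $q_t$. Draw $s_t\in\{\pm1\}$ with conditional mean $p_t$, and set
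$$\xi_t=s_t-p_t,\qquad\theta_t=\theta_{t-1}+\xi_tv_t.$$
Let $\Gamma$ be the event that $p_t=q_t$ for all $t$. The walk borrows biased signs from the self-balancing walk [2] and least-squares corrections from the Gram–Schmidt walk [10].

Given the past, $\xi_t$ has mean zero and lies in an interval of length $2$. Hoeffding's lemma gives $\mathbb E e^{z^\top\xi}\le e^{\|z\|^2/2}$ for each fixed $z$. For $z\neq0$ this has the standard consequences
$$\Pr[|z^\top\xi|>x]\le2e^{-x^2/(2\|z\|^2)},\qquad \mathbb E\,e^{(z^\top\xi)^2/(4\|z\|^2)}\le\sqrt2. \tag{1}$$
We have $\ell_t\le c_t^\top v_t\le1/\beta$. The Sherman–Morrison formula gives $v_tv_t^\top=(1+c_t^\top v_t)(B_{t+1}^{-1}-B_t^{-1})$, and so
$$\sum_{l<t}v_lv_l^\top\preceq2B_t^{-1}\qquad(t\le M+1). \tag{2}$$
In particular, $q_t$ is a linear form in $\xi$ whose coefficient vector has squared norm at most $2\ell_t$.

**Lemma 4** *With probability at least $1/2$, $\Gamma$ holds and $\|\sum_ts_tc_t\|_\infty\le32\sqrt d\ln d/K$.*

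**Proof** Taking traces in (2) gives $\sum_t\|v_t\|^2\le2d/\omega$. Hence $\sum_t\ell_t^2\le\sum_t\|c_t\|^2\|v_t\|^2\le2d/\beta$. If $\ell_t=0$ then $q_t=0$. For the other steps, use (1), $\ell_t\le1/\beta$ and $e^{-x}\le2/x^2$:
$$\Pr[\text{not }\Gamma]\le\sum_t2e^{-1/(4\ell_t)}\le2e^{-\beta/8}\sum_t128\ell_t^2\le\frac{512}{\beta d^7}\le\frac14 .$$
On $\Gamma$ we have $B_{t+1}\theta_t=B_t\theta_{t-1}+q_tc_t+\xi_tc_t=B_t\theta_{t-1}+s_tc_t$, so $\sum_ts_tc_t=\omega\theta_M$. By (2), each coordinate of $\omega\theta_M$ is a linear form in $\xi$ with squared coefficient norm at most $2\omega$. By (1), the probability that some coordinate exceeds $4\sqrt{\omega\ln d}=32\sqrt d\ln d/K$ in absolute value is at most $2d^{-3}\le1/4$. □

Below, $\|g\|_\mu$ denotes the $L^\mu$ norm of $g$ under *uniform* signs, and $s^S=\prod_{t\in S}s_t$. We use the hypercontractive inequality $\|g\|_\mu\le(\mu-1)^{m/2}\|g\|_2$, valid for $\mu\ge2$ and $g$ of degree at most $m$ [24, Theorem 9.21].

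**Lemma 5** *Let $N\le M$ and $\Lambda\ge\max\{1,\sum_{t\le N}\ell_t\}$. For every polynomial $g$ of degree at most $m$ in $s_1,\dots,s_N$ and every even $\mu\ge2$, the walk satisfies*
$$\mathbb E[1_\Gamma\, g^\mu]^{1/\mu}\le2\,(400\mu\sqrt\Lambda)^{m/2}\|g\|_2 .$$

**Proof** All indices in this proof are at most $N$. Write $q=\Phi\xi$, where $\Phi$ is a fixed strictly lower triangular matrix, and put $H=\Phi^\top\Phi$. Then $\operatorname{tr}H\le2\Lambda$. For every real vector $\xi$, the recursions for $\theta$ and $q$ give
$$\theta_t^\top B_{t+1}\theta_t-\theta_{t-1}^\top B_t\theta_{t-1}=-q_t^2-2\xi_tq_t+\xi_t^2c_t^\top v_t .$$
The left sides have a nonnegative sum, so $\|q+\xi\|^2\le2\|\xi\|^2$. Thus $\Phi$ has operator norm at most $1+\sqrt2$, and $\sum_{t,l}H_{tl}^2\le6\operatorname{tr}H\le12\Lambda$.

Put $\kappa=1/(200\sqrt\Lambda)$, and mark an independent run of the walk with primes. We claim that
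$$\sum_{S}\kappa^{|S|}\,\mathbb E[1_\Gamma s^S]^2=\mathbb E\Big[1_\Gamma1_{\Gamma'}\prod_t(1+\kappa s_ts_t')\Big]\le2. \tag{3}$$
The equality follows by expanding the product.

For the inequality, reweight the law of the two runs by $\prod_t(1+\kappa\xi_t\xi_t')$. Each factor lies in $[1/2,3/2]$ and has conditional mean one, so this defines a probability law, with expectation $\mathbb E^*$. Under it, given the joint past, $\xi_t$ and $\xi_t'$ still have mean zero. So (1) still holds for both runs. The conditional mean of $\xi_t\xi_t'$ becomes $\kappa(1-p_t^2)(1-p_t'^2)\le\kappa$.

Define
$$y_t=\frac{p_t\xi_t'+p_t'\xi_t+p_tp_t'}{1+\kappa\xi_t\xi_t'},\qquad\text{so that}\qquad 1+\kappa y_t=\frac{1+\kappa s_ts_t'}{1+\kappa\xi_t\xi_t'}>0 .$$
The middle of (3) is therefore at most $\mathbb E^*[1_\Gamma1_{\Gamma'}\exp(\kappa\sum_ty_t)]$. The new conditional mean of $y_t$ is $p_tp_t'$, and $|y_t|\le5|q_t|+5|q_t'|$.

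Let $h_t=\sum_{l<t}H_{tl}\xi_l$, define $h'_t$ likewise, and put
$$D_t=y_t-p_tp_t'+\xi_th_t'+\xi_t'h_t+H_{tt}\xi_t\xi_t' .$$
Summed over $t$, the last three terms give $\xi^\top H\xi'=q^\top q'$. Hence $\sum_tD_t=\sum_ty_t$ on $\Gamma\cap\Gamma'$. Given the past, $D_t$ has mean at most $\kappa H_{tt}$ and lies in an interval of half-length
$$b_t=5|q_t|+5|q_t'|+2|h_t|+2|h_t'|+4H_{tt}.$$
Put $Y=2\kappa^2\sum_t(H_{tt}+b_t^2)$. Hoeffding's lemma, applied step by step, gives $\mathbb E^*\exp(2\kappa\sum_tD_t-Y)\le1$. By Cauchy–Schwarz,
$$\mathbb E^*\exp\Big(\kappa\sum_tD_t\Big)\le(\mathbb E^*e^Y)^{1/2}.$$

Let $\Psi=\sum_t(q_t^2+q_t'^2+h_t^2+h_t'^2)$. The squared coefficient norms of these linear forms sum to at most $2(2\Lambda+12\Lambda)=28\Lambda$. So (1) and the convexity of the exponential give $\mathbb E^*e^{\Psi/(112\Lambda)}\le\sqrt2$. Also $\sum_tb_t^2\le74(\Psi+12\Lambda)$, whence $Y\le0.05+\Psi/(112\Lambda)$. Thus $\mathbb E^*e^Y<2$, which proves (3).

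Finally, expand $g^\mu$ in monomials $s^S$, all with $|S|\le m\mu$. By Cauchy–Schwarz, (3) and hypercontractivity,
$$\mathbb E[1_\Gamma g^\mu]\le\sqrt2\,\kappa^{-m\mu/2}\|g\|_{2\mu}^\mu\le\sqrt2\,\big((2\mu/\kappa)^{m/2}\|g\|_2\big)^\mu .\qquad\square$$

### 4.2 Rounding a product distribution

**Lemma 6** *There are absolute constants $R_0\ge2$ and $C_0$ with the following property. Let $K\ge R_0d$, and let $F_a(s)=\sum_S\hat F_a(S)s^S$, for $a=1,\dots,d$, be functions on $\{\pm1\}^M$ with*
$$\sum_SK^{|S|}\hat F_a(S)^2\le1,\qquad\sum_{S\ni t}K^{|S|}\hat F_a(S)^2\le\frac1K\quad\text{for all }t. \tag{4}$$
*Then some $s$ satisfies $|F_a(s)-\hat F_a(\emptyset)|\le C_0\sqrt d\ln d/K$ for all $a$.*

**Proof** Let $c_t=(\hat F_a(\{t\}))_a$. By (4), $\|c_t\|^2\le d/K^2$ and $\sum_t\|c_t\|^2\le d/K$. Put $R=K/d$ and choose $J$ with $R\le2^{J-1}<2R$. Add dummy variables so that $M$ is a positive multiple of $2^J$. Order the variables uniformly at random. Cut the order into consecutive blocks $I_1,\dots,I_J$, with $|I_j|=2^{-j}M$ for $j<J$ and $|I_J|=2^{1-J}M$. We need two properties of the order.

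First, condition on the set of variables in positions $t,\dots,M$. This fixes $B_t$, and $\sum_{l\ge t}c_l^\top B_t^{-1}c_l\le d$. So $\mathbb E\ell_t\le d/(M-t+1)$, and $\mathbb E\sum_{t\in I_j}\ell_t\le d$ for $j<J$. The same bound holds for $j=J$, because $\ell_t\le\|c_t\|^2/\omega$ and $2^{1-J}d/(K\omega)\le d$. By Markov's inequality, $\sum_jj^{-2}\sum_{t\in I_j}\ell_t\le4d$ with probability at least $1/2$. In that case
$$\sum_{t\in I_1\cup\dots\cup I_j}\ell_t\le4dj^2\quad\text{for all }j. \tag{5}$$

Second, let $w_{a,t}=\sum_{S\ni t}(K/2)^{|S|}\hat F_a(S)^2$. By (4), $w_{a,t}\le1/K$ and $\sum_tw_{a,t}\le1/2$. The events that different variables fall in $I_j$ are negatively correlated. So $\sum_{t\in I_j}w_{a,t}$ has mean at most $2^{-j}$ and variance at most $2^{-j}/K$. By Chebyshev's inequality,
$$\sum_{t\in I_j}w_{a,t}\le9\cdot2^{-j}\quad\text{for all }a,j, \tag{6}$$
except with probability at most $d\sum_{j\le J}2^j/(64K)\le1/8$.

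Fix an order satisfying (5) and (6), and run the walk. For $m\ge2$, let $F_{a,j,m}$ collect the terms of $F_a$ of degree $m$ whose last variable lies in $I_j$. By (6), $\|F_{a,j,m}\|_2\le3\cdot2^{-j/2}(2/K)^{m/2}$. Take $\mu=2\lceil\ln4d\rceil$. Lemma 5 with $\Lambda=4dj^2$ gives
$$\mathbb E[1_\Gamma F_{a,j,m}^\mu]^{1/\mu}\le6\cdot2^{-j/2}\zeta_j^{m/2},\qquad\zeta_j=1600\,\mu j\sqrt d/K .$$
Since $\mu=O(\sqrt d)$ and $J=O(\ln R)$, we have $\zeta_j=O(\ln R/R)$. This is at most $1/4$ if $R_0$ is large.

Now sum over $m$ and $j$ with Minkowski's inequality. The part $F_a^{\ge2}$ of degree at least two satisfies
$$\mathbb E[1_\Gamma(F_a^{\ge2})^\mu]^{1/\mu}\le12\sum_j2^{-j/2}\zeta_j=O(\sqrt d\ln d/K).$$
The probability that $\Gamma$ holds and some $|F_a^{\ge2}|$ exceeds $e$ times this bound is at most $de^{-\mu}\le1/4$. Lemma 4 bounds the linear parts with probability at least $1/2$, so some outcome satisfies both bounds. □

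**Lemma 7** *There is an absolute constant $C_1$ with the following property. Let $f_1,\dots,f_d$ map the pure profiles of any finite set of players to $[0,1]$. Let $\delta\in(0,1)$, and let $K\ge C_1\ln d\cdot\min\{\sqrt d/\delta,1/\delta^2\}$ be an integer. For every mixed profile $x$ there is a $1/K$-discretized profile $y$ with $|f_a(y)-f_a(x)|\le\delta$ for all $a$.*

**Proof** *Case 1: $\delta\ge1/\sqrt d$.* Let each $y_j$ be the empirical distribution of $K$ independent samples from $x_j$. Babichenko et al. [7] proved that $|f_a(y)-f_a(x)|>\delta$ has probability at most $(4/\delta)e^{-\delta^2K/8}$ (see [4, Theorem 2] for this form). The sum over $a$ is at most $4d^{3/2-C_1/8}<1$.

*Case 2: $\delta<1/\sqrt d$.* Here $K\ge C_1d\ln d\ge R_0d$. We round by repeated halving, as in [23]. Suppose first that $x$ is $1/(2K)$-discretized. Each player has an even number of actions whose probability is an odd multiple of $1/(2K)$. Split these actions into pairs. For a pair $t=(b,b')$ of player $j$ and a sign $s_t$, add $s_t/(2K)$ to $x_j(b)$ and subtract it from $x_j(b')$. Every choice of signs yields a $1/K$-discretized profile $y(s)$.

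We check that $F_a(s)=f_a(y(s))$ satisfies (4). Define a function of the action of $j$ by
$$\phi_t=\frac1{2K}\Big(\frac{1_b}{x_j(b)}-\frac{1_{b'}}{x_j(b')}\Big).$$
Then $y_j(s)=x_j\cdot(1+\sum_ts_t\phi_t)$, where the sum is over the pairs of $j$. Put $\phi_S=\prod_{t\in S}\phi_t$. It follows that $\hat F_a(S)=\mathbb E_x[f_a\phi_S]$ if $S$ contains at most one pair of each player, and $\hat F_a(S)=0$ otherwise. In particular $\hat F_a(\emptyset)=f_a(x)$.

Under $x$, each $\phi_t$ has mean zero and second moment at most $1/K$, and different pairs of one player have disjoint supports. So the functions $\phi_S$ that occur are orthogonal, with $\mathbb E_x\phi_S^2\le K^{-|S|}$. Bessel's inequality for $f_a$ gives the first bound in (4). For $S\ni t$ we can write $\hat F_a(S)=\mathbb E_x[g\,\phi_{S\setminus t}]$, where $g=(f_a(b,\cdot)-f_a(b',\cdot))/(2K)$. Bessel's inequality for $g$ bounds the second sum in (4) by $K/(2K)^2\le1/K$.

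By Lemma 6, one halving therefore costs at most $C_0\sqrt d\ln d/K$. The same holds with any multiple of $K$ in place of $K$. Given an arbitrary $x$, first move to a $1/(2^hK)$-discretized profile, with $h$ so large that the error is at most $\delta/2$. Then halve $h$ times. The costs form a geometric series with sum at most $2C_0\sqrt d\ln d/K\le\delta/2$. □

### 4.3 Computing an ε-NE

**Theorem 8** *There is an absolute constant $C$ such that the following holds for every repeated graphical game, every cover and every integer*
$$K\ge C\ln d\cdot\min\{\sqrt d/\epsilon,\ 1/\epsilon^2\}.$$
*CycleProp with $\tau=1/K$ returns an $\epsilon$-NE with horizon $O(\epsilon^{-4}\log n)$ in which every mixed action is $\tau$-discretized. With $Z=\binom{K+d-1}{d-1}$, the number of arithmetic operations is at most*
$$n\cdot\mathrm{poly}(k,d,w)\cdot\Big(d^kZ^{k-1}+\big(r+d^{\min\{n,k(w+1)\}}\big)\epsilon^{-2}\log n\Big).$$

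**Proof** For each $i$, apply Lemma 7 to the functions $u_i(a_i,\cdot)$, padded with zero functions if there are fewer than $d$, and to a profile attaining $\nu_i$. This gives $\nu_i'\le\nu_i+\delta$. Lemmas 2 and 3 then give the equilibrium and its horizon. The first phase evaluates at most $Z^{k-1}$ profiles per player. The second selects a set and solves a weighted game-CSP $P$ times. □

A *$b$-thick grid* is a graph given with a placement of its nodes in $\mathbb Z^2$, at most $b$ per site, such that every edge joins equal or adjacent sites.

**Corollary 9** *Fix $d$ and $\epsilon$. On graphs excluding a fixed minor, with no bound on the degree, an $\epsilon$-NE with horizon $O(\log n)$ can be computed in deterministic polynomial time. On planar graphs of bounded degree, and on $b$-thick grids with $b$ fixed, $O(n\log n)$ arithmetic operations suffice.*

**Proof** Take the least admissible $K$ and $r=\lceil1/\delta\rceil$. Demaine et al. [17] partition a graph excluding a fixed minor, in polynomial time, into $r$ sets such that deleting any one leaves treewidth $O(r)$. For planar graphs, take the breadth-first layers modulo $r$ [9]. For thick grids, take the columns modulo $r$, which leaves treewidth below $2br$. Tree decompositions of constant width can be found in linear time [11].

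So $r$, $w$ and $Z$ are constants. Some payoff table has at least $2^k$ entries, which makes the bound of Theorem 8 polynomial in the input size. Each weight is a product of at most $P$ rationals, so all numbers have polynomial length. For bounded $k$ the bound is $O(n\log n)$. □

### 4.4 Connection with other results

For fixed $d$, Theorem 8 gives $\tau=\Theta(\epsilon)$ on every graph, where [26] gives order $\epsilon/k$ and [7] gives order $\epsilon^2/\log(n/\epsilon)$. Case 1 of Lemma 7 is a direct application of [7], and the new part is Case 2. When only one player punishes, the payoffs are linear, and Case 2 follows without the logarithm from Spencer's theorem [28]. Hansen et al. [20] approximate minmax payoffs using strategies of small support. Andersen and Conitzer [3] compute equilibria of multiplayer repeated games by a method that is not guaranteed to succeed on every game.

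## 5. LOWER BOUNDS

### 5.1 The discretization parameter

**Theorem 10** *Suppose that every two-player repeated game with at most $d$ actions per player has an $\epsilon$-NE using only $1/K$-discretized mixed actions. Then $K\ge\min\{\sqrt d/(32\epsilon),\,1/(256\epsilon^2)\}$. If $\epsilon<1/4$, then also $K>\log_4d$.*

**Proof** We use games with $u_1+u_2=1$. Suppose that some mixed strategy of player 2 holds player 1 to $1/2$, but every discretized one has a reply worth at least $1/2+2\gamma$. Against any discretized strategy profile, the two players then have deviations whose payoffs sum to at least $1+2\gamma$. Hence $\epsilon\ge\gamma$.

Let $m\ge2$ be the largest power of two with $2(m-1)\le d$ and $m\le2K$. Then $m>\min\{d/4,K\}$. Player 2 picks $j\in\{1,\dots,m\}$. Fix a distribution $p$ on these actions whose entries are all odd multiples of $1/(2K)$. Player 1 picks a vector $h$ that is plus or minus a nonconstant row of the Sylvester–Hadamard matrix of order $m$, and receives $\frac12+\frac14(h_j-h^\top p)$.

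The strategy $p$ holds player 1 to $1/2$. For a discretized $y$, orthogonality of the rows gives
$$\max_hh^\top(y-p)\ge\|y-p\|\ge\sqrt m/(2K).$$
So $\epsilon\ge\sqrt m/(16K)$, which gives the first bound.

If $d\ge4^K$, use Althöfer's game [1]. Player 2 picks one of $2K$ points, and player 1 picks $K$ points and wins if they include it. Uniform play holds player 1 to $1/2$. A discretized strategy has at most $K$ points in its support, so $\gamma=1/4$. □

### 5.2 Stationary profiles

Both hardness results replace each player by a population of copies, a familiar device (see, e.g., [7]). Let $\mathcal G$ be a graphical game of bounded degree with actions $0,1$. Describe a mixed profile by the probabilities $x_v$ of action $1$. Let $\Delta_v(x)$ be the payoff to $v$ of action $1$ minus that of action $0$. An action is *$\eta$-good* at $x$ if its payoff is within $\eta$ of the best.

Fix $\eta,\gamma>0$ and $\rho\in[0,1/2)$. The game $\mathcal G^*$ has $L$ copies of each player $v$, each adjacent to all copies of the neighbors of $v$. For a pure or mixed profile $\sigma$ of $\mathcal G^*$, let $\bar\sigma_v$ be the average probability of action $1$ among the copies of $v$. Let $x_v(\sigma)$ be the point of $[0,1]$ nearest to $(\bar\sigma_v-\rho)/(1-2\rho)$. At a pure profile $a$, a copy of $v$ receives $1$ if its action is $\eta$-good for $v$ at $x(a)$, and $0$ otherwise.

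**Lemma 11** *For a large enough constant $L$, every minmax payoff in $\mathcal G^*$ is at least $1-\gamma$. Moreover, against any mixed profile $\sigma$, an action that is not $2\eta$-good at $x(\sigma)$ earns at most $\gamma$.*

**Proof** Draw $a$ from $\sigma$. Then $\Delta_v(x(a))$ is a Lipschitz function of boundedly many averages, each of $L$ independent bits. By Hoeffding's inequality, $|\Delta_v(x(a))-\Delta_v(x(\sigma))|\le\eta$ with probability at least $1-\gamma$, for an $L$ that depends only on $\eta,\gamma,\rho$ and the degree. On this event a best response to $x(\sigma)$ is $\eta$-good at $x(a)$, and an action that is not $2\eta$-good at $x(\sigma)$ is not. Since $\sigma$ was arbitrary, both claims follow. □

**Theorem 12** *For each $\epsilon<1/2$ there is a $b$ such that finding an $\epsilon$-enforceable mixed profile is PPAD-hard for two-action games on $b$-thick grids.*

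**Proof** We reduce from Pure-Circuit, which is PPAD-complete [15]. Its nodes take values in $\{0,1,\bot\}$, and each node is the output of exactly one gate.

- A NOR gate must output $1$ if both inputs are $0$, and $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must be a bit, and both must equal the input if the input is a bit.

Number the gates, and place the outputs of gate $g$ at site $(g,g)$. Relay each output along row $g$ by chains of copy nodes, where a copy node must equal its input whenever the input is a bit. Relay each input of gate $g$ from its row along column $g$ to $(g,g)$, and let the gate read the relayed inputs. Each site holds at most four nodes. Bits are relayed unchanged, so a solution of the new circuit restricts to a solution of the old one.

Make each node a player of $\mathcal G$, with action $0$ paying $1/2$ and action $1$ paying $1/2+\Delta$. In terms of the inputs $u,u'$, set

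- $3\Delta=x_u-\frac12$ for a copy node,
- $3\Delta=\frac12-x_u-x_{u'}$ for the output of a NOR gate,
- $3\Delta=x_u-\frac14$ and $3\Delta=x_u-\frac34$ for the two outputs of a PURIFY gate.

Read values in $(0,1)$ as $\bot$. All gates are then satisfied provided that $x_v=1$ whenever $\Delta_v\ge1/12$ and $x_v=0$ whenever $\Delta_v\le-1/12$.

Take $\eta=1/25$, and choose $\gamma$ so that $\rho=(\epsilon+\gamma)/(1-\gamma)<1/2$. The graph of $\mathcal G^*$ is a $4L$-thick grid. Let $\sigma$ be $\epsilon$-enforceable. Suppose that a copy puts probability $z$ on an action that is not $2\eta$-good at $x(\sigma)$. By Lemma 11, $1-z+z\gamma\ge1-\gamma-\epsilon$, so $z\le\rho$. This holds for all copies, so $x(\sigma)$ gives that action probability zero. Since $2\eta<1/12$, $x(\sigma)$ solves the circuit. □

The threshold is sharp, because uniform mixing is $1/2$-enforceable in every two-action game. Deligkas et al. [16] proved hardness at the same threshold for $\epsilon$-NE of the stage game, which are in particular $\epsilon$-enforceable. On thick grids, then, the task of PureProp-R is PPAD-hard for every $\epsilon<1/2$, while CycleProp solves the repeated game in nearly linear time for every fixed $\epsilon>0$.

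### 5.3 General graphs

Our last result assumes the PCP conjecture for PPAD in the following form. There are constants $\epsilon_0,\delta_0>0$ such that, in two-action graphical games of degree three, it is PPAD-hard to find a mixed profile at which at most a $\delta_0$ fraction of the players can gain more than $\epsilon_0$. Babichenko et al. [8] posed the conjecture for generalized circuits, and the proof of their Theorem 2 reduces that version to this one. A proof of the circuit version has been announced in [25]. None of our other results depends on it.

**Theorem 13** *Assume this conjecture. There are constants $\epsilon>0$ and $k$ for which the following holds. Suppose that a polynomial-time algorithm, given any two-action game with neighborhoods of size at most $k$, outputs a number $T$ in unary and an $\epsilon$-NE of the $T$-round average-payoff game that can be simulated in polynomial time. Then every problem in PPAD can be solved in randomized polynomial time.*

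**Proof** Given a game $\mathcal G$ of degree three, form $\mathcal G^*$ with $\rho=0$, $\eta=\epsilon_0/2$ and $\gamma=\epsilon=\eta\delta_0/4$. Run the algorithm on $\mathcal G^*$ and simulate the $T$ rounds. By Lemma 11 and Section 2.2, each copy has expected average payoff at least $1-2\epsilon$. By Markov's inequality, with probability at least $1/2$ some round has a profile $a$ at which at most a fraction $4\epsilon=\eta\delta_0$ of all copies receive $0$.

For all but a $\delta_0$ fraction of the players $v$, at most an $\eta$ fraction of the copies of $v$ then receive $0$. For such $v$, the strategy $x_v(a)$ puts weight at least $1-\eta$ on $\eta$-good actions. So $v$ can gain at most $2\eta=\epsilon_0$ at $x(a)$, and $x(a)$ solves the hard problem. □

## 6. CONCLUSION

We have shown that the grid needed for an $\epsilon$-NE of a repeated graphical game does not depend on the graph, and we have determined its mesh to within a factor $O(\log d)$. The bounds match up to constants when $d$ is fixed, and also when $\epsilon<1/4$ is fixed. We have not closed the logarithmic gap when both vary, and our constants are large. Cycling through pure profiles also gives an approximation scheme on minor-free graphs and thick grids. On thick grids this succeeds where one-shot equilibria and stationary profiles are PPAD-hard to find.

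## 7. REFERENCES

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 199, 1994.

[2] R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

[3] G. Andersen and V. Conitzer. Fast equilibrium computation for infinitely repeated games. In *AAAI*, 2013.

[4] I. Arieli and Y. Babichenko. Simple approximate equilibria in games with many players. arXiv:1701.07956.

[5] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

[6] R. Aumann and L. Shapley. Long-term competition: a game-theoretic analysis. In *Essays in Game Theory*. Springer, 1994.

[7] Y. Babichenko, S. Barman, and R. Peretz. Empirical distribution of equilibrium play and its testing application. arXiv:1310.7654.

[8] Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? PCP for PPAD and the inapproximability of Nash. arXiv:1504.02411.

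[9] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41, 1994.

[10] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. In *STOC*, 2018.

[11] H. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25, 1996.

[12] C. Borgs, J. Chayes, N. Immorlica, A. Kalai, V. Mirrokni, and C. Papadimitriou. The myth of the folk theorem. *Games Econ. Behav.*, 70, 2010.

[13] C. Daskalakis and C. Papadimitriou. Computing pure Nash equilibria in graphical games via Markov random fields. In *EC*, 2006.

[14] C. Daskalakis and C. Papadimitriou. Discretized multinomial distributions and Nash equilibria in anonymous games. arXiv:0808.2801.

[15] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. arXiv:2209.15149.

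[16] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Tight inapproximability for graphical games. arXiv:2209.15151.

[17] E. Demaine, M. Hajiaghayi, and K. Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. In *FOCS*, 2005.

[18] Z. Dvořák. Sublinear separators, fragility and subexponential expansion. *European J. Combin.*, 52, 2016.

[19] J. Halpern, R. Pass, and L. Seeman. The truth behind the myth of the folk theorem. arXiv:1312.1017.

[20] K. A. Hansen, T. D. Hansen, P. B. Miltersen, and T. B. Sørensen. Approximability and parameterized complexity of minmax values. arXiv:0806.4344.

[21] M. Kearns, M. Littman, and S. Singh. Graphical models for game theory. In *UAI*, 2001.

[22] M. Littman and P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems*, 39, 2005.

[23] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7, 1986.

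[24] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[25] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.

[26] L. Ortiz. On sparse discretization for graphical games. arXiv:1411.3320.

[27] V. Soni, S. Singh, and M. Wellman. Constraint satisfaction algorithms for graphical games. In *AAMAS*, 2007.

[28] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289, 1985.
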